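# Convex Order and Exact Deviation Bounds from the Fundamental Kernel of a Markov Chain

Claude

*Autonomous unpublished manuscript*

*Abstract*—Suppose the fundamental kernel of a Markov chain on a general alphabet has norm at most $\kappa\ge1$. This is the one property behind the Doeblin and finite-state bounds of Kontoyiannis, Lastras-Montaño and Meyn, and we ask what is the most it implies. We show that the worst case is a two-state chain with the same $\kappa$. For $[0,1]$-valued functions this gives the exact worst-case deviation exponent, and a Pinsker inequality for the Donsker–Varadhan rate in which $\kappa^2$ is replaced by the optimal constant $2\kappa-1$. For indicator functions more is true: the partial sums, corrected by a bounded boundary term, are dominated in the *convex order* by those of the two-state chain, for every sample size $n$. This determines the worst-case probability of a fixed deviation up to a factor that stays bounded in $n$. The comparison requires only a bounded solution of a drift inequality; no reversibility, aperiodicity or contraction is assumed. For indicators with an unbounded solution, the same exponent holds on the event that a sample average of the solution is at most $\kappa$.

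## I. INTRODUCTION

Let $\{X_n\}$ be a Markov chain with transition kernel $P$ on a measurable space $A$. In simulation, the steady-state mean $\pi(F)$ of a function $F:A\to[0,1]$ is estimated by $S_n/n$, where

$$S_n=\sum_{i=0}^{n-1}F(X_i),$$

and one wants a guarantee on the error that is valid from every initial state.

Kontoyiannis, Lastras-Montaño and Meyn [1] obtain such guarantees by reducing the problem to a lower bound on a relative entropy, and then applying Pinsker's inequality. For Doeblin and finite-state chains, their argument uses the kernel only through the inequality

$$\|\delta(I-P)\|\ \ge\ \frac1\kappa\|\delta\|\quad\text{for all finite signed measures }\delta\text{ with }\delta(A)=0, \tag{1}$$

where $\|\cdot\|$ is the $L^1$ norm. This says that the fundamental kernel $(I-P)^{-1}$ has norm at most $\kappa$ on such measures. Lemmas 2 and 3 of [1] establish (1) with $\kappa=m/\alpha$ when $P^m\ge\alpha\rho$ for a probability measure $\rho$, and with $\kappa=d=\sum_{n\ge0}\sup_x\|P^n(x,\cdot)-\pi\|$. The resulting exponent for a deviation $\epsilon$ is $2\epsilon^2/\kappa^2$. At $\kappa=1$ this matches Hoeffding's bound [2].

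Here we take (1) as the hypothesis and ask: *among all chains that satisfy it, how small can the relative entropy be, and how spread out can $S_n$ be?* The class is large. It contains periodic chains, and chains whose mixing time is of order $\kappa^2$.

Sharp bounds have been available under spectral assumptions. León and Perron [3] showed that a two-state chain has the worst exponent among reversible chains with a given nonnegative second eigenvalue, and [4]–[6] extend this to chains that contract in $L^2(\pi)$. Under (1), martingale arguments based on Poisson's equation [7], [8] give exponents quadratic in $1/\kappa$. Rio's inequality [9] gives the correct order $\epsilon^2/\kappa$ but not the correct constant. Bounds with non-sharp constants in terms of the mixing time or a singular value gap appear in [10], [11]. To our knowledge, neither the exact exponent under (1) nor a comparison in the convex order was known.

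Section II gives the entropy bound, and Section III the convex-order comparison, which is our main result. Section IV applies both to chains satisfying (1). Section V treats a simulation setting in which (1) may fail.

## II. A TWO-STATE BOUND ON THE RELATIVE ENTROPY

Throughout, functions are measurable, $\kappa\ge1$, $p\in[0,1]$, $q=1-p$ and $\theta=1-1/\kappa$. The *comparison chain* $\{Y_n\}$ on $\{0,1\}$ has transition probabilities

$$P^*(0,1)=p/\kappa,\qquad P^*(1,0)=q/\kappa,$$

and we write $S_n^*=\sum_{i<n}Y_i$. Its stationary mean is $p$. Since $\delta P^*=\theta\delta$ whenever $\delta$ has zero mass, it satisfies (1) with equality.

For $t\ge0$, let $\lambda=\lambda(t;p)$ be the larger eigenvalue of the matrix $e^{ty}P^*(y,y')$. It is the larger root of

$$(\lambda-1)(\lambda-\theta e^t)=\frac p\kappa\,(e^t-1)\,\lambda, \tag{2}$$

and $\max(1,\theta e^t)\le\lambda\le e^t$. Define

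$$J(c\|p)=\sup_{t\ge0}\{tc-\log\lambda(t;p)\}.$$

For $0<p<c<1$ this is the exact exponent of $\Pr\{S_n^*\ge nc\}$. We use the following estimate from [3], stated here in its Legendre-dual form:

$$\log\lambda(t;p)\le tp+\frac{(2\kappa-1)t^2}{8},\qquad\text{so that}\qquad J(p+\epsilon\|p)\ge\frac{2\epsilon^2}{2\kappa-1}. \tag{3}$$

The original chain is tied to $\{Y_n\}$ by a function $V:A\to[0,\infty)$ satisfying the drift inequality

$$PV\le V-F+p. \tag{4}$$

With equality and $p=\pi(F)$, this is Poisson's equation. The comparison chain satisfies it with equality for $F(y)=y$ and $V(y)=\kappa y$.

As in [1], write $(\mu\odot P)(dx,dy)=\mu(dx)P(x,dy)$. The Donsker–Varadhan rate of $\mu$ [12] is the infimum of the relative entropy $H(W\|\mu\odot P)$ over bivariate distributions $W$ with both marginals equal to $\mu$.

**Proposition 1.** *Suppose $F$ takes values in $\{0,1\}$ and (4) holds with $0<p<1$. If $W$ has both marginals equal to $\mu$, with $\mu(V)<\infty$ and $\mu(FV)\le\kappa\,\mu(F)$, then*

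$$H(W\|\mu\odot P)\ \ge\ J(\mu(F)\|p).$$

*Remark.* This reads like a data-processing inequality, although $\{F(X_n)\}$ need not be Markov. The proof uses a test function that is affine in $V$. The martingale arguments of [7], [8] correspond to one that is exponential in $V$.

**Lemma 1.** *Let $F$, $V$ and $p$ be as in Proposition 1, and let $t>0$. There are constants $a,\gamma>0$, depending only on $t,p,\kappa$, such that $h=a+V$ satisfies*

$$\log\frac h{Ph}\ \ge\ tF-\log\lambda(t;p)-\gamma F\cdot(V-\kappa). \tag{5}$$

PROOF. For $a>0$ put $\psi(w)=\log\frac{a+w}{a+w-q}$, which is convex and decreasing on $w>q-a$. As $a$ increases from $0$ to $\infty$, the quantity $\log(1+p/a)+\psi(\kappa)$ decreases continuously from $\infty$ to $0$. Choose $a$ so that it equals $t$, and let $\gamma=-\psi'(\kappa)$.

Where $F=0$, (4) gives $Ph/h\le1+p/a$. Where $F=1$, it gives $V\ge q$ and

$$\log\frac h{Ph}\ge\psi(V)\ge\psi(\kappa)-\gamma(V-\kappa).$$

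This proves (5) with $1+p/a$ in place of $\lambda$. For the comparison chain each of these steps is an equality. Hence $a+\kappa y$ is a positive eigenvector of $e^{ty}P^*(y,y')$ with eigenvalue $1+p/a$, which must therefore be $\lambda$. ∎

PROOF OF PROPOSITION 1. The function $h(y)/Ph(x)$ integrates to one under $\mu\odot P$. By the variational formula for relative entropy,

$$H(W\|\mu\odot P)\ge\int\log\frac{h(y)}{Ph(x)}\,W(dx,dy)=\mu\Big(\log\frac h{Ph}\Big).$$

The integrals are finite because $a\le Ph\le h+p$ and $\mu(V)<\infty$. Now apply (5) and take the supremum over $t$. ∎

## III. COMPARISON IN THE CONVEX ORDER

When $V$ is bounded, the two-state chain is extremal for every $n$ and for every convex measure of risk.

**Theorem 1.** *Suppose (4) holds, and that either*

*(i) $F$ takes values in $\{0,1\}$ and $0\le V\le\kappa$; or*

*(ii) $F$ takes values in $[0,1]$ and $F\le V\le F+\kappa-1$.*

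*Fix $x\in A$ and start the comparison chain with $\Pr\{Y_0=1\}=V(x)/\kappa$. Then, for every $n\ge0$ and every nondecreasing convex $\varphi:\mathbb R\to\mathbb R$,*

$$\mathsf E_x\,\varphi\big(S_n+V(X_n)\big)\ \le\ \mathsf E\,\varphi\big(S_n^*+\kappa Y_n\big). \tag{6}$$

*If (4) holds with equality, then (6) holds for every convex $\varphi$.*

Equality holds in (6) when $\{X_n\}$ is itself the comparison chain. Because $\varphi$ need not be an exponential, we also recover the polynomial factor that Chernoff bounds lose.

**Corollary 1.** *Fix $\kappa\ge1$ and $0<p<c<1$. Let $B_n$ be the supremum of $\mathsf P_x\{S_n\ge nc\}$ over all chains, initial states and functions $F,V$ that satisfy the assumptions of Theorem 1. There is a constant $K=K(\kappa,p,c)$ such that, for all large $n$,*

$$\frac1{K\sqrt n}\,e^{-nJ(c\|p)}\ \le\ B_n\ \le\ \frac K{\sqrt n}\,e^{-nJ(c\|p)}.$$

*Remarks.*

1) For $\varphi(s)=s$, (6) is the comparison theorem of [13, Ch. 14]. For $\kappa=1$, case (ii) is the classical comparison of bounded variables with the binomial law [2], [14], which Bentkus [14] used to recover the missing factor in Hoeffding's bound. León and Perron [3] obtain a convex ordering for kernels of the special form $\theta I+(1-\theta)\pi$. For other chains they compare moment generating functions only.

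2) The proof does not use the Markov property. It applies to any adapted sequence $(F_i,V_i)$ with values as in (i) or (ii) and with $\mathsf E[V_{i+1}\mid\mathcal F_i]\le V_i-F_i+p$. In particular it covers a controlled chain under an arbitrary policy, provided (4) holds for every action.

3) Cases (i) and (ii) cannot be merged into the condition $0\le F\le1$, $0\le V\le\kappa$. Take two states with $P(0,1)=0.35$, $P(1,0)=0.1$, $F=(0.55,1)$ and $V=(0,1)$. Then (4) holds with equality for $p=0.9$, and $V\le\kappa=1$. But the asymptotic variance of $F$ exceeds $0.12$, while that of the comparison chain is $0.09$.

The proof is by dynamic programming. Let

$$\ell_j(s,w)=\Big(1-\frac w\kappa\Big)\mathsf E\big[\varphi(s+S_j^*+\kappa Y_j)\,\big|\,Y_0=0\big]+\frac w\kappa\,\mathsf E\big[\varphi(s+S_j^*+\kappa Y_j)\,\big|\,Y_0=1\big].$$

We regard this as an affine function of $w$ on the *whole real line*. The values outside $[0,\kappa]$ have no probabilistic meaning, but they are what allows the induction to close. Conditioning on the first step gives

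$$\ell_{j+1}(s,w)=\Big(1-\frac w\kappa\Big)\ell_j(s,p)+\frac w\kappa\,\ell_j(s+1,\kappa-q). \tag{7}$$

**Lemma 2.** *If $\varphi$ is convex, then for all $j\ge0$, $s\in\mathbb R$, $f\in\{0,1\}$ and $w\in[0,\kappa]$,*

$$\ell_j(s+f,\ w-f+p)\ \le\ \ell_{j+1}(s,w).$$

PROOF. Both sides are affine in $w$, so it is enough to check $w=0$ and $w=\kappa$. By (7), equality holds for $(f,w)=(0,0)$ and $(1,\kappa)$. The other two cases say that the quantities

$$g_j(s)=\ell_j(s,p)-\ell_j(s+1,-q),\qquad k_j(s)=\ell_j(s+1,\kappa-q)-\ell_j(s,\kappa+p)$$

are nonnegative. We prove this by induction on $j$.

For $j=0$, note that $\ell_0(s,w)$ is the value at $s+w$ of the line that agrees with $\varphi$ at $s$ and $s+\kappa$. This line lies above $\varphi$ on $[s,s+\kappa]$, and below it outside $(s,s+\kappa)$. Since $0\le p\le1\le\kappa$, we get

$$\ell_0(s+1,-q)\le\varphi(s+p)\le\ell_0(s,p),$$

$$\ell_0(s,\kappa+p)\le\varphi(s+\kappa+p)\le\ell_0(s+1,\kappa-q).$$

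For the inductive step, write $L(w)=\ell_j(s+1,w)$, $U=\ell_j(s,p)$ and $U'=\ell_j(s+2,\kappa-q)$. Then

$$g_j(s)=U-L(-q),\qquad k_j(s+1)=U'-L(\kappa+p),$$

and by (7),

$$\kappa\,g_{j+1}(s)=(\kappa-p)U+qU'-\big[(\kappa+q)L(p)-pL(\kappa-q)\big],$$

$$\kappa\,k_{j+1}(s)=pU+(\kappa-q)U'-\big[(\kappa+p)L(\kappa-q)-qL(p)\big].$$

Every affine function $L$ satisfies

$$(\kappa+q)L(p)-pL(\kappa-q)=(\kappa-p)L(-q)+qL(\kappa+p),$$

$$(\kappa+p)L(\kappa-q)-qL(p)=pL(-q)+(\kappa-q)L(\kappa+p),$$

as one checks on $L\equiv1$ and $L(w)=w$. Substituting,

$$\kappa\,g_{j+1}(s)=(\kappa-p)\,g_j(s)+q\,k_j(s+1),$$

$$\kappa\,k_{j+1}(s)=p\,g_j(s)+(\kappa-q)\,k_j(s+1).$$

All four coefficients are nonnegative, which completes the induction. ∎

PROOF OF THEOREM 1. Consider case (i), and write $F_i=F(X_i)$, $V_i=V(X_i)$ and $\mathcal F_i=\sigma(X_0,\dots,X_i)$.

Since $\theta\ge0$, two copies of $\{Y_n\}$ started at $0$ and $1$ can be coupled so that they remain ordered. Hence $\ell_j(s,w)$ is nondecreasing in $w$ when $\varphi$ is nondecreasing. For $i<n$ and $j=n-i-1$,

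$$\begin{aligned}
\mathsf E_x[\ell_j(S_{i+1},V_{i+1})\mid\mathcal F_i]&=\ell_j\big(S_i+F_i,\ PV(X_i)\big)\\
&\le\ell_j(S_i+F_i,\ V_i-F_i+p)\\
&\le\ell_{j+1}(S_i,V_i).
\end{aligned}$$

The first line holds because $\ell_j$ is affine in its second argument. The second follows from (4) and monotonicity, and needs no monotonicity if (4) is an equality. The third is Lemma 2.

So $\ell_{n-i}(S_i,V_i)$, $0\le i\le n$, is a supermartingale. Its initial value $\ell_n(0,V(x))$ is the right side of (6). Its final value is at least $\varphi(S_n+V_n)$, by convexity. This proves (6).

In case (ii), let $\xi_0,\xi_1,\dots$ be conditionally independent given the chain, with $\xi_i$ Bernoulli of mean $F_i$. Put $\tilde V_i=V_i-F_i+\xi_i\in[0,\kappa]$. In the filtration of the chain $(X_i,\xi_i)$, the conditional mean of $\tilde V_{i+1}$ is

$$PV(X_i)\le\tilde V_i-\xi_i+p,$$

with equality if (4) is an equality. So case (i) applies to $(\xi_i,\tilde V_i)$, and

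$$\mathsf E_x\,\varphi\Big(\sum_{i<n}\xi_i+\tilde V_n\Big)\le\mathsf E_x\,\ell_n(0,\tilde V_0)=\ell_n(0,V(x)).$$

Given $X_0,\dots,X_n$, the argument of $\varphi$ has mean $S_n+V_n$. Jensen's inequality now gives (6). ∎

PROOF OF COROLLARY 1. Let $t>0$ attain the supremum defining $J(c\|p)$, and let $h$ be the positive eigenvector for $\lambda=\lambda(t;p)$. The tilted kernel

$$Q(y,y')=\frac{e^{ty}P^*(y,y')h(y')}{\lambda h(y)}$$

has positive entries and stationary mean $c$. For either initial state $y$,

$$\mathsf P^*_y\{S_n^*=k\}=e^{-nJ(c\|p)}\,e^{-t(k-nc)}\;\mathsf E^Q_y\Big[\frac{h(y)}{h(Y_n)};\,S_n^*=k\Big].$$

By the local limit theorem for finite chains [15], the last expectation is $O(n^{-1/2})$ uniformly in $k$, and is of exact order $n^{-1/2}$ for $k=\lceil nc\rceil$.

The lower bound follows because the comparison chain is admissible. For the upper bound, apply (6) with $\varphi(s)=(s-nc+1)_+$ to get

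$$\mathsf P_x\{S_n\ge nc\}\le\mathsf E\,(S_n^*+\kappa+1-nc)_+ .$$

It remains to note that $\sum_k(k+\kappa+1-nc)_+\,e^{-t(k-nc)}$ is bounded in $n$. ∎

## IV. CHAINS WITH A BOUNDED FUNDAMENTAL KERNEL

We can now answer the question posed in the Introduction.

**Theorem 2.** *Suppose $P$ satisfies (1) with $\kappa\ge1$. Then it has a unique stationary distribution $\pi$, and the following hold for every $F:A\to[0,1]$, with $p=\pi(F)$.*

*(a) If $W$ has both marginals equal to $\mu$, then $H(W\|\mu\odot P)\ge J(\mu(F)\|p)$. In particular,*

$$H(W\|\mu\odot P)\ \ge\ \frac{\|\mu-\pi\|^2}{2(2\kappa-1)}. \tag{8}$$

*(b) For all $x$, $n$ and $t\ge0$,*

$$\mathsf E_xe^{tS_n}\le e^{\kappa t}\big(1+n(e^t-1)\big)\lambda(t;p)^n.$$

*Consequently $\limsup_n\frac1n\log\sup_x\mathsf P_x\{S_n\ge nc\}\le-J(c\|p)$.*

*(c) For all $x$, $n\ge1$ and $\epsilon>0$,*

$$\log\mathsf P_x\{S_n\ge n(p+\epsilon)+9\kappa\}\ \le\ -\frac{2n\epsilon^2}{2\kappa-1}.$$

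*(d) If $F$ is an indicator, there is a $V:A\to[0,\kappa]$ for which (6) holds for every convex $\varphi$. For general $F$ the same is true with $\kappa+1$ in place of $\kappa$.*

*Remarks.*

1) The comparison chain satisfies (1), and its Donsker–Varadhan rate at the Bernoulli law of mean $c$ is $J(c\|p)$. So $J$ cannot be increased in (a) or (b), for any $\kappa\ge1$ and $0<p<c<1$. Taking $p=1/2$ and $c\downarrow p$ shows that $2\kappa-1$ cannot be decreased in (8) or (c). We have not optimized the shift $9\kappa$, and we do not know whether the extra $1$ in (d) is needed.

2) In the exponents of Theorems 1 and 2 of [1], part (c) replaces $(m/\alpha)^2$ by $2m/\alpha-1$, and $d^2$ by $2d-1$. Our optimality claim concerns the class (1), which is larger than either of those classes. For example, the walk on $\mathbb Z_N$ that stays put or moves one step clockwise with equal probability satisfies (1) with $\kappa=N-1$. Its mixing time, its inverse spectral gap and its value of $d$ are all of order $N^2$.

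3) At $\kappa=1$, (8) contains Pinsker's inequality. Earlier inequalities of this type have constants given by the spectral gap of a reversible process [16], or by the exponential family of a finite chain [17].

4) For an irreducible finite chain with eigenvalues $1,\beta_2,\dots,\beta_N$, Seneta [18] showed that the fundamental kernel has norm at most $\sum_{i\ge2}(1-\beta_i)^{-1}$. Theorem 2 then gives bounds that depend on the eigenvalues alone, with no reversibility assumption.

5) Condition (1) is also necessary for bounds that are uniform in the initial state, which quantifies an observation in [1, Sec. III]. Suppose
$$\mathsf P_x\{|S_n/n-\pi(F)|\ge\epsilon\}\le Ke^{-n\epsilon^2/v}$$
for all $x$, $n$, $\epsilon$ and $F:A\to[0,1]$. Put $C_n=\frac1n\sum_{k<n}P^k$. Integrating over $\epsilon$ shows that $\|\delta C_n\|\le\frac12\|\delta\|$ for $n=\lceil13K^2v\rceil$ and every $\delta$ of zero mass. Since $\|\delta-\delta C_n\|\le\frac{n-1}2\|\delta(I-P)\|$, it follows that (1) holds with $\kappa=\max(1,13K^2v)$.

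The proof needs two lemmas. The first is the standard dual form of (1).

**Lemma 3.** *Under (1), $P$ has a unique stationary distribution $\pi$, and for every $F:A\to[0,1]$ there is a $V:A\to[0,\kappa]$ with $PV=V-F+\pi(F)$.*

PROOF. With $C_n$ as above, (1) gives

$$\|\delta C_n\|\le\frac\kappa n\|\delta-\delta P^n\|\le\frac{2\kappa}n\|\delta\|$$

for $\delta$ of zero mass. Fix $n\ge4\kappa$. Then $C=C_n$ is a strict contraction on probability measures, so it has a unique fixed point $\pi$. Since $\pi P$ is also fixed by $C$, we have $\pi P=\pi$. Any stationary distribution is fixed by $C$, and so equals $\pi$.

Write $I-C=(I-P)D$, where $D$ is a polynomial in $P$. The operator $Z=D\sum_{k\ge0}C^k$ is well defined, and inverts $I-P$, both on measures of zero mass and on bounded functions of zero $\pi$-mean. Let $G=Z(F-\pi(F))$, so that $PG=G-F+\pi(F)$.

For $\delta=\delta_x-\delta_y$, the measure $\delta Z$ has zero mass, and $\|\delta Z\|\le2\kappa$ by (1). Hence $G(x)-G(y)=(\delta Z)(F)\le\kappa$. Take $V=G-\inf G$. ∎

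The second lemma controls the effect of the initial state, uniformly in $p$.

**Lemma 4.** *For $t>0$ and $p\in[0,1]$, let $m_n=\mathsf E[e^{tS_n^*}\mid Y_0=1]$ and $\Lambda=\exp\{tp+(2\kappa-1)t^2/8\}$. Then*

$$m_n\le\big(1+n(e^t-1)\big)\lambda^n\qquad\text{and}\qquad m_n\le e^{8\kappa t}\Lambda^n.$$

PROOF. The other root of (2) is $\lambda_-=\theta e^t/\lambda$, and $0\le\lambda_-\le\min(1,\theta e^t)$. The sequence $m_n$ satisfies the linear recurrence with roots $\lambda,\lambda_-$, with $m_0=1$ and $m_1=e^t$. Therefore

$$m_n=\lambda^n+(e^t-\lambda)\sum_{k=0}^{n-1}\lambda^{n-1-k}\lambda_-^k .$$

The first bound follows at once. Since $\lambda\le\Lambda$ by (3), we also have

$$m_n\le\Lambda^n\Big(1+\frac{e^t-1}{\Lambda-\lambda_-}\Big).$$

Put $z=\kappa t$. Then $\kappa(\Lambda-1)\ge z^2/8$. Also $\theta e^t\le e^{(z-1)/\kappa}$, which gives $\kappa(1-\lambda_-)\ge(1-z)_+/2$. Adding the two,

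$$\kappa(\Lambda-\lambda_-)\ge\frac{z^2}8+\frac{(1-z)_+}2\ge\frac18 .$$

Finally, $1+8\kappa(e^t-1)\le e^{8\kappa t}$ by Bernoulli's inequality. ∎

PROOF OF THEOREM 2. For (d), take $V$ from Lemma 3. If $F$ is an indicator, case (i) of Theorem 1 applies. For general $F$, we have $(V+p)-F=PV\in[0,\kappa]$. So case (ii) applies to $V+p$, with $\kappa+1$ in place of $\kappa$.

To avoid this loss in (a)–(c), we decompose $F$ into level sets. Write $F=\int_0^1F_u\,du$ with $F_u=\mathbb 1\{F>u\}$, and let $p_u=\pi(F_u)$. For fixed $t>0$, (2) can be written as

$$p=\frac{\kappa\,(\lambda+\theta e^t\lambda^{-1}-1-\theta e^t)}{e^t-1}.$$

On the range $\lambda\ge\max(1,\theta e^t)$, the right side is an increasing convex function of $\log\lambda$. So $\log\lambda(t;p)$ is concave in $p$, and

$$\int_0^1\log\lambda(t;p_u)\,du\le\log\lambda(t;p). \tag{9}$$

For (a), Lemma 3 and Proposition 1 give

$$H(W\|\mu\odot P)\ge t\mu(F_u)-\log\lambda(t;p_u)$$

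for every $u$. (If $p_u=0$, use (4) with $p>0$ and let $p\downarrow0$. If $p_u=1$, then $\lambda=e^t$ and the inequality is trivial.) Integrate over $u$, apply (9), and optimize over $t$. To obtain (8), choose an indicator $F$ with $\mu(F)-\pi(F)=\frac12\|\mu-\pi\|$ and apply (3).

For (b) and (c), let $S_n^u$ denote the partial sums of $F_u$. By (6) and the monotone coupling of $\{Y_n\}$,

$$\mathsf E_xe^{tS_n^u}\le e^{\kappa t}m_n,$$

where $m_n$ is computed with $p_u$ in place of $p$. Hölder's inequality gives

$$\log\mathsf E_xe^{tS_n}\le\int_0^1\log\mathsf E_xe^{tS_n^u}\,du.$$

The first bound of Lemma 4, together with (9), now yields (b). The second yields

$$\log\mathsf E_xe^{tS_n}\le t(np+9\kappa)+\frac{n(2\kappa-1)t^2}8 .$$

Markov's inequality with $t=4\epsilon/(2\kappa-1)$ gives (c). ∎

## V. SIMULATION

Many chains used in simulation do not satisfy (1), but do admit an unbounded solution of (4). In Proposition 1 the size of $V$ enters only through its average over the set $\{F=1\}$, and this average can be monitored while the simulation runs.

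The idea of accepting an estimate only when an auxiliary sample average is well behaved comes from [1, Sec. V]; see also [19], and [20] for related control variates that do not require geometric ergodicity. For the following test the exponent can be identified exactly.

**Proposition 2.** *Suppose $F$ takes values in $\{0,1\}$, that $V\ge0$ satisfies (4), and that $0<p<c<1$. For any $\kappa\ge1$ there is an $a=a(\kappa,p,c)>0$ such that, for all $x$ and $n_0\ge1$,*

$$\mathsf P_x\Big\{\text{for some }n\ge n_0:\ S_n\ge nc\ \text{ and }\ \sum_{i<n}F(X_i)V(X_i)\le\kappa S_n\Big\}\le\Big(1+\frac{V(x)}a\Big)e^{-n_0J(c\|p)}.$$

PROOF. Let $t$ attain the supremum defining $J(c\|p)$, and take $a$ and $h$ from Lemma 1. The process

$$M_n=\frac{h(X_n)}{h(x)}\prod_{i<n}\frac{h(X_i)}{Ph(X_i)}$$

is a nonnegative martingale with $M_0=1$. At any time $n\ge n_0$ at which both conditions hold, (5) gives

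$$M_n\ge\frac a{h(x)}\,e^{n_0J(c\|p)}.$$

The maximal inequality for nonnegative martingales completes the proof. ∎

The exponent cannot be improved, since the comparison chain satisfies the second condition at all times.

That condition also cannot be dropped. Consider the chain on the nonnegative integers that moves from $x\ge1$ to $x-1$, and from $0$ makes a jump of finite mean $b>0$. Then (4) holds with equality for

$$F=\mathbb 1\{x\ge1\},\qquad V(x)=\frac x{1+b},\qquad p=\frac b{1+b}.$$

If the jump distribution has a polynomial tail, a single long jump shows that $\mathsf P_0\{S_n\ge nc\}$ decays no faster than polynomially. Proposition 2 nevertheless gives this chain the two-state exponent on the runs that pass the test.

## REFERENCES

[1] I. Kontoyiannis, L. A. Lastras-Montaño and S. P. Meyn, "Relative entropy and exponential deviation bounds for general Markov chains," *Proc. IEEE Int. Symp. Inform. Theory*, pp. 1563–1567, 2005.

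[2] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[3] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, vol. 14, pp. 958–970, 2004.

[4] B. Miasojedow, "Hoeffding's inequalities for geometrically ergodic Markov chains on general state space," *Statist. Probab. Lett.*, vol. 87, 2014.

[5] J. Fan, B. Jiang and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098, 2026.

[7] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, pp. 143–146, 2002.

[8] V. Moulos, "A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits," arXiv:2001.01199, 2020.

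[9] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Ch. 2. Springer, 2017.

[10] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.

[11] D. Huang and X. Li, "Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof," preprint, 2024.

[12] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[14] V. Bentkus, "On Hoeffding's inequalities," *Ann. Probab.*, vol. 32, 2004.

[15] A. N. Kolmogorov, "A local limit theorem for classical Markov chains," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 13, 1949.

[16] A. Guillin, C. Léonard, L. Wu and N. Yao, "Transportation-information inequalities for Markov processes," *Probab. Theory Related Fields*, vol. 144, 2009.

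[17] V. Moulos and V. Anantharam, "Optimal Chernoff and Hoeffding bounds for finite state Markov chains," arXiv:1907.04467, 2019.

[18] E. Seneta, "Sensitivity of finite Markov chains under perturbation," *Statist. Probab. Lett.*, vol. 17, 1993.

[19] I. Kontoyiannis and S. P. Meyn, "Computable exponential bounds for screened estimation and simulation," *Ann. Appl. Probab.*, vol. 18, 2008.

[20] S. P. Meyn, "Large deviation asymptotics and control variates for simulating large functions," *Ann. Appl. Probab.*, vol. 16, 2006.
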